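# LIMITS OF EFFICIENT PERCEPTION–DISTORTION CONTROL IN DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion decoders trade distortion for perceptual quality by modifying the reverse process. The optimal perception–distortion (PD) curve is known for every source, and score scaling attains it for Gaussians. We ask whether any efficient decoder attains it in general. We prove that on suitable finite Gaussian mixtures in dimension $d$, approaching the curve requires $e^{\Omega(d)}$ queries, even with exponentially accurate scores, exact posterior samples, and fresh training data. With fewer queries, the best possible curve has a closed form, which a combination of the posterior mean and one posterior sample attains. In pixel space, the loss at perfect perception reaches 0.75 dB, and the optimal excess distortion cannot be approximated within any constant factor along the curve. For latent diffusion with a linear image decoder, the loss approaches 3 dB, the largest possible value. Both perfect-perception gaps persist for fully known score models of polynomial size, relative to a random permutation. In contrast, one explicit family of scalar multiplier schedules attains the entire optimal curve for every Gaussian source.

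## 1 INTRODUCTION

A diffusion model can reconstruct a signal from a noisy observation in many ways. Reconstructions that look more realistic generally have larger mean-squared error (MSE) (Blau & Michaeli, 2018). Freirich et al. (2021) determined the optimal tradeoff when perception is measured by Wasserstein distance. Inference-time controls aim to follow this curve with one frozen model.

Score scaling is one such control, and Wang et al. (2026) proved it optimal for Gaussian sources. Anonymous (2026) showed that the guarantee fails for Gaussian mixture models (GMMs), where no constant multiplier recovers the posterior mean. That work proposes Simple Endpoint Correction (SEC), a calibrated combination of two flow endpoints.

These results leave open whether a better control could reach the optimal curve. The posterior mean costs one score evaluation, so the difficulty lies in the rest of the curve. The score determines the source, so any obstruction must concern the cost of extracting the optimal decoder from it.

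We show that this cost is exponential in the dimension, and we determine what can be achieved below it. Our contributions are:

- We prove a lower bound on the PD curve of every decoder with a subexponential query budget (Theorem 1). Two queries attain the bound (Proposition 4).
- We derive the resulting losses in pixel space and latent space (Corollary 2). At perfect perception, they also hold when the decoder is given a polynomial-size score model in full (Theorem 3).
- We give scalar score-scaling schedules, independent of the covariance and dimension, that attain the optimal curve for all Gaussians (Theorem 5).

## 2 RELATED WORK

### 2.1 Diffusion and the posterior mean

Let $X\sim\mu$ be square-integrable in $\mathbb R^d$. Put $Y_t=X+\sqrt t\,\xi$, where $\xi$ is independent standard Gaussian noise. Variance-preserving diffusion has this form after rescaling. Write $s_t$ for the score of $Y_t$. The decoder observes $Y=Y_\tau$, and Tweedie's identity (Efron, 2011) gives

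$$m(y):=\mathbb E[X\mid Y=y]=y+\tau s_\tau(y).$$

### 2.2 The optimal PD curve

The displayed image is $AX$, for a known invertible matrix $A$. Pixel-space diffusion has $A=I$. Other choices describe latent diffusion with a linear image decoder. Let $\|x\|_A=\|Ax\|$, and let $W_A$ be the Wasserstein-2 distance for this norm. For a possibly randomized reconstruction $\widehat X$ computed from $Y$, define

$$D=\mathbb E\|X-\widehat X\|_A^2,\qquad P=W_A^2(\mathcal L(\widehat X),\mu).$$

Let $M$ and $c^2$ be the distortion and perception of $m(Y)$. Then $c^2\le M$, and orthogonality gives

$$D=M+\mathbb E\|\widehat X-m(Y)\|_A^2. \tag{1}$$

The least distortion at perception at most $P$ is (Freirich et al., 2021)

$$D^\star(P)=M+(c-\sqrt P)_+^2. \tag{2}$$

A posterior sample has $P=0$ and $D=2M$.

### 2.3 Score scaling and other controls

Score scaling integrates

$$\frac{dy_t}{dt}=-\frac{\lambda(t)}2s_t(y_t),\qquad y_\tau=Y, \tag{3}$$

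down to $t=0$. For anisotropic Gaussians, Wang et al. (2026) attain (2) using a separate multiplier in each coordinate. Theis et al. (2022) prove that $\lambda=1$ is optimal at perfect perception for smooth sources with independent components. Flow map denoisers attain (2) for isotropic Gaussians (Zilberstein et al., 2026). Adrai et al. (2023) and Ohayon et al. (2025) approximate the required transport from data.

### 2.4 Lower bounds and random mixtures

Wang & Zhang (2026) prove polynomial query lower bounds for diffusion sampling. Gupta et al. (2024) use one-way functions to show that posterior sampling is intractable for linear inverse problems. In our setting, posterior sampling is available as an oracle. Balakrishnan (2026) asks whether a valid transport can be provably easier to compute than an optimal one. Our results give such a separation for couplings in oracle models.

Our proofs use soft covering (Wyner, 1975; Hayashi, 2006), Gallager's (1965) fractional-moment bound, and a hybrid argument in the style of Bennett et al. (1997). The transition between smooth and memorizing behavior of a random mixture is also known (Merhav et al., 2010; Biroli et al., 2024). We use it to hide the components that an optimal decoder needs.

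## 3 THE PD TRADEOFF UNDER A QUERY BUDGET

In this section, we state the lower bound (Section 3.1), compare it with the optimal curve (Section 3.2), and treat models of polynomial size (Section 3.3). We rescale the source so that $\tau=1$.

### 3.1 A lower bound for Gaussian mixtures

A *query with precision $\sigma$* specifies any $y\in\mathbb R^d$ and $t>0$. It returns three independently generated objects:

1. the vector $s_t(y)+\sigma\frac{1+\|y\|}{1+t}\,\xi$, where $\xi$ is fresh standard Gaussian noise;
2. an exact sample from $\mathcal L(X\mid Y_t=y)$;
3. an exact sample from $\mu$.

Queries may depend on $Y$ and on earlier answers. Computation between queries is unrestricted. The model includes discretized score scaling with any schedule, SEC together with its calibration, and any network trained on the returned samples.

For $0<\theta\le1$, define

$$f_\theta(p)=\begin{cases}(1-\sqrt p)^2,&0\le p\le\theta^2,\\ (1/\theta-1)(\theta-p),&\theta^2\le p\le\theta,\\ 0,&p\ge\theta.\end{cases} \tag{4}$$

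The middle piece is tangent to the first, so $f_\theta$ is convex and nonincreasing. Also put

$$\theta_0=\min_{b>0}\frac{b+e^{-b}}{1+b}=0.682\ldots$$

**Theorem 1 (PD curve under a subexponential budget).** *Fix $\theta,\varepsilon\in(0,1)$. There is $\kappa>0$ such that, for all large $d$, there are an invertible diagonal matrix $A$ and a random finite GMM $\mu$ on $\mathbb R^d$, with positive-definite component covariances, that have the following property.*

*For every decoder making at most $e^{\kappa d}$ queries with precision $e^{-\kappa d}$, with probability at least $1-\varepsilon$ over $\mu$,*

$$M\ge\kappa d,\qquad \Big|\frac{c^2}{M}-\theta\Big|\le\varepsilon,\qquad \frac DM\ \ge\ 1+f_\theta\Big(\frac PM\Big)-\varepsilon. \tag{5}$$

*The decoder may know $A$ and the distribution of $\mu$. If $\theta\ge\theta_0$, one can take $A=I$.*

By Proposition 4, the curve $1+f_{c^2/M}$ is achievable on every source. It is therefore the exact worst-case counterpart of (2) for efficient decoders. This holds for all ratios $c^2/M\in(0,1)$ in latent space, and for ratios in $[\theta_0,1)$ in pixel space.

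Each mixture center has a high-variance *content* block and a low-variance *tag* block of much larger dimension. The observation carries almost no information about the direction of the tag. An optimal decoder can therefore choose among exponentially many tags to find a center whose content is unusually close to the observation. Such centers have negligible posterior weight at high noise. At low noise, a broad Gaussian component masks them. Deleting all of them then leaves the decoder's output unchanged with high probability. The proof is in Section B.2.

### 3.2 Distance from the optimal curve

**Corollary 2 (Unavoidable losses).** *For suitable parameters in Theorem 1, each of the following holds with probability arbitrarily close to one for any decoder within its budget. Here $\varepsilon>0$ and $K<\infty$ are arbitrary.*

*(a) With $A=I$, we have $D^\star(0)\le1.683M$, while $P=0$ forces $D\ge(2-\varepsilon)M$.*

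*(b) With $A=I$, there is $p>0$ with $pM<c^2$ such that $P\le pM$ forces $D-M\ge K\,(D^\star(pM)-M)$.*

*(c) With diagonal $A$, we have $D^\star(0)\le(1+\varepsilon)M$, while $P=0$ forces $D\ge(2-\varepsilon)M$.*

*Proof.* Take $\theta=\theta_0$ for (a) and (b), and take $\theta$ small for (c). For (b), the ratio $f_\theta(p)/(\sqrt\theta-\sqrt p)^2$ tends to infinity as $p\uparrow\theta$. In each case, choose the tolerance in Theorem 1 last. $\square$

The gap in (a) is about 0.75 dB. In (c), perfect perception is almost free for the optimal decoder, while every efficient decoder pays almost the full 3 dB of posterior sampling.

### 3.3 Models of polynomial size

The mixtures in Theorem 1 have exponentially many independent centers. The next result replaces them with a small, fully known model. Its only opaque part is a permutation that can be evaluated in the forward direction, the usual idealization of a one-way permutation. Circuits may use real arithmetic, elementary functions, comparisons, and random inputs.

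**Theorem 3 (Lower bound for a known score model).** *Fix $\theta,\varepsilon\in(0,1)$ and $K<\infty$. There is $\kappa>0$ such that, for infinitely many $d$, there are an invertible diagonal $A$ and finite GMMs $\mu_H$, indexed by the permutations $H$ of a set of size $e^{\Theta(d)}$, with the following properties. Again $A=I$ if $\theta\ge\theta_0$.*

*(a) Fixed circuits of size polynomial in $d$, each with one call to $H$, sample $\mu_H$ and compute a score $\widehat s_t$ satisfying*

$$\int_0^\infty\mathbb E\|\widehat s_t(Y_t)-s_t(Y_t)\|^2\,dt\le d^{-K}.$$

*(b) Every $\mu_H$ has $D^\star(0)\le(1+\theta+\varepsilon)M$.*

*(c) Consider any decoder that knows the circuits and evaluates $H$ at most $e^{\kappa d}$ times. With probability at least $1-\varepsilon$ over uniform $H$, if $\mathcal L(\widehat X)$ is within total variation $\kappa$ of $\mu_H$, then $D\ge(2-\varepsilon)M$.*

The proof is in Section B.3.

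## 4 DECODERS THAT ATTAIN THE CURVES

**Combining two endpoints.** Let $X'$ be a posterior sample given $Y$, and put

$$\widehat X_w=w\,m(Y)+(1-w)X'.$$

Like SEC, this is an affine combination of two decoder outputs. The following bound is elementary, and Theorem 1 shows that it is sharp.

**Proposition 4 (Two queries suffice).** *Let any source have $\theta=c^2/M>0$. For every $p\ge0$, a random choice between $m(Y)$ and one $\widehat X_w$ has $P\le pM$ and $D=M(1+f_\theta(p))$.*

Computing $m(Y)$ with precision $\sigma$ changes $\sqrt D$ and $\sqrt P$ by at most $\sigma\|A\|_F\,(1+\|Y\|_{L^2})$. This is exponentially small on the sources of Theorem 1.

**A schedule for Gaussian sources.** For Gaussians, time dependence can replace the coordinatewise multipliers of Wang et al. (2026).

**Theorem 5 (Optimal scalar schedule).** *Let $A=I$ and $\tau>0$. For $0\le w<1$, set*

$$\lambda_w(t)=1+\frac2\pi\arctan\left(\frac{w}{1-w}\sqrt{\frac t{\tau-t}}\right),$$

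*and set $\lambda_1=2$. For every nondegenerate Gaussian source in every dimension, the endpoint of (3) has $P=w^2c^2$ and $D=D^\star(P)$.*

Both proofs are in Section B.4.

## 5 CONCLUSION

Scalar score scaling attains the optimal PD curve for every Gaussian. For Gaussian mixtures, no decoder with a subexponential query budget has the same guarantee. On the hard mixtures, such a decoder cannot improve on combinations of the posterior mean and one posterior sample.

## 6 FUTURE WORK AND LIMITATIONS

Our lower bounds concern constructed sources and do not measure the gap for natural images. They complement the theorem of Anonymous (2026), which covers every nontrivial finite GMM for one decoder family.

Theorem 1 does not cover scores of infinite precision. Theorem 3 uses an ideal permutation, and a version under standard cryptographic assumptions remains open. In pixel space, we do not determine the worst-case curve when $c^2/M<\theta_0$. The worst-case ratio $D/D^\star(0)$ for efficient pixel-space decoders with perfect perception thus lies between 1.188 and 2.

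## A NOTATION

Write $\varphi_S$ for the density of $\mathcal N(0,S)$, $\varphi_t=\varphi_{tI}$, and $\Gamma_t=\mathcal N(0,tI)$. Put

$$C_S(\gamma)=\tfrac12\log\det(I+\gamma S).$$

For a law $\nu$, let $\operatorname{mmse}(\nu)$ be its Euclidean minimum MSE under unit Gaussian noise.

Given $\theta$, choose $b>0$ and $\delta\in(0,1]$ with

$$\theta=\frac{e^{-b}+\delta^2b}{1+\delta^2b}. \tag{6}$$

If $\theta\ge\theta_0$, continuity allows $\delta=1$. Otherwise, take $b$ large and solve for $\delta$.

We next fix a small $\eta>0$, then a large $\ell\ge\max(\eta^{-2},e^b)$, and finally let $k\to\infty$ with $n=b\ell k+o(k)$. Constants in $O(\eta^a)$ depend only on $b$ and $\delta$. Other asymptotic notation may also depend on $\eta$ and $\ell$.

A vector $z=(z^{(1)},z^{(2)})\in\mathbb R^k\times\mathbb R^n$ consists of a content and a tag. A content is *regular* if $\|z^{(1)}\|^2\ge(1-\eta)\ell k$. A tag is *regular* if $\|z^{(2)}\|^2\ge(1-\eta)bk$. The vector is regular if both parts are.

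## B PROOFS

### B.1 Random Gaussian codebooks

The first lemma collects standard random-coding estimates.

**Lemma 6 (Covering, decoding, and estimation).** *Let $\nu$ be the empirical measure of $N$ independent draws from $\mathcal N(0,S)$ on $\mathbb R^h$. Put $t=1/\gamma$ and $\Delta=\log N-C_S(\gamma)$, and suppose $|\Delta|=\Omega(h)$.*

*(i) If $\Delta>0$, then $\mathbb E\,\mathrm{KL}(\nu*\Gamma_t\,\|\,\mathcal N(0,S+tI))\le e^{-\Omega(h)}$.*

*(ii) If $\Delta<0$, nearest-neighbor decoding of a uniform codeword at noise variance $t$ has expected error probability $e^{-\Omega(h)}$. For each codebook, this probability is nondecreasing in the noise variance.*

*(iii) If $\Delta>0$ and $\gamma=1+\eta$, then $\mathbb E\operatorname{mmse}(\nu)\ge\operatorname{tr}S(I+\gamma S)^{-1}-o(1)$.*

*Proof.* Let $y=z_1+\sqrt t\,\xi$ and $\iota_j=\log[\varphi_t(y-z_j)/\varphi_{S+tI}(y)]$. Diagonalize $S$. Then $\iota_1-C_S(\gamma)$ is a sum of $h$ independent terms, each half the difference of the squares of two jointly Gaussian standard normals. Factoring writes each term as $a\xi'\xi''$, where $|a|\le1$ and $\xi',\xi''$ are independent standard normals. Hence

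$$\mathbb E\,e^{u(\iota_1-C_S(\gamma))}\le(1-u^2)^{-h/2},\qquad |u|<1. \tag{7}$$

Also, $\mathbb E[e^{\iota_j}\mid z_1,y]=1$ for $j\ne1$.

For (i), the expected divergence is $\mathbb E\log(N^{-1}\sum_je^{\iota_j})$. Jensen's inequality and $\log(1+x)\le x^u/u$ bound it by

$$\mathbb E\log(1+e^{\iota_1}/N)\le u^{-1}(1-u^2)^{-h/2}e^{-u\Delta}.$$

Choose a small fixed $u>0$.

For (ii), consider the rule that returns the unique $j$ with $\iota_j>\log N+|\Delta|/2$. Its error probability is at most

$$\mathbb P\big(\iota_1\le C_S(\gamma)-|\Delta|/2\big)+e^{-|\Delta|/2},$$

which is exponentially small by (7). Nearest-neighbor decoding is optimal, so it does at least as well. Monotonicity follows from convexity of the Voronoi cells.

For (iii), let $e(v)$ be the expected minimum MSE of $\nu$ at noise variance $1/v$. The Gaussian linear estimator shows that

$$e(v)\le e_G(v):=\operatorname{tr}S(I+vS)^{-1}=2C_S'(v).$$

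The expected mutual information at $v=\gamma$ equals $C_S(\gamma)$ minus the divergence in (i). Its derivative in $v$ is $e(v)/2$, by the I-MMSE identity (Guo et al., 2005). Thus $\int_0^\gamma(e_G-e)\,dv=o(1)$. Both functions are nonincreasing, so

$$\eta\,e(1)\ge\int_1^{1+\eta}e(v)\,dv\ge\eta\,e_G(1+\eta)-o(1).\qquad\square$$

**Lemma 7 (Transport to a content codebook).** *Let $\nu$ be the empirical measure of $N$ independent draws from $\mathcal N(0,\ell I_k)$, where $(2/k)\log N\ge\log(1+e^b\ell)+\eta$. With probability $1-o(1)$,*

$$W_2(\nu*\Gamma_1,\nu)\le(e^{-b/2}+\eta)\sqrt k.$$

*Proof.* Talagrand's (1996) inequality states that $W_2^2(\pi,\Gamma_v)\le2v\,\mathrm{KL}(\pi\|\Gamma_v)$. Together with Lemma 6(i), it gives $W_2(\nu*\Gamma_t,\Gamma_{\ell+t})=o(1)$ in probability for $t\in\{e^{-b},1\}$. The two Gaussian laws are within distance $\sqrt{k/(4\ell)}\le\eta\sqrt k/2$. Finally, $W_2(\nu*\Gamma_{e^{-b}},\nu)\le e^{-b/2}\sqrt k$. Apply the triangle inequality. $\square$

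We also use two elementary estimates. If $G$ is Gaussian in $\mathbb R^k$ with covariance $vI$ and any mean, Chernoff's bound gives

$$\mathbb P(\|G\|^2\le avk)\le(ae^{1-a})^{k/2},\qquad 0<a<1. \tag{8}$$

On regular contents, the density of $g\sim\mathcal N(0,\ell I_k)$ is at most $(2\pi\ell)^{-k/2}e^{-(1-\eta)k/2}$. Hence, for all $x$ and $\beta>0$,

$$\mathbb E\big[e^{-\beta\|g-x\|^2/2};\ g\text{ regular}\big]\le(\beta\ell)^{-k/2}e^{-(1-\eta)k/2}. \tag{9}$$

### B.2 Proof of Theorem 1

#### B.2.1 The source

Let $k=\lfloor d/(1+b\ell)\rfloor$ and $n=d-k$. Define

$$\Sigma=\operatorname{diag}(\ell I_k,\ell^{-1}I_n),\qquad A=\operatorname{diag}(I_k,\delta I_n),$$

$$N=\lceil e^{C_\Sigma(1+2\eta)}\rceil,\qquad \rho=\frac{1+3\eta}{1+4\eta}.$$

For $\gamma\in[1,2]$, we have $2C_\Sigma(\gamma)/k=\log(\gamma\ell)+b\gamma+O(\eta^2)+o(1)$. Therefore

$$\log(1+e^b\ell)+\eta\le\tfrac2k\log N\le\log\ell+b+O(\eta). \tag{10}$$

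Draw centers $z_1,\dots,z_N$ independently from $\mathcal N(0,\Sigma)$, and set

$$\mu_0=\frac{1-2/d}{N}\sum_{j=1}^N\delta_{z_j}+\frac1d\mathcal N(0,\Sigma)+\frac1d\mathcal N(0,\rho\Sigma),\qquad \mu=\mu_0*\Gamma_{1/d}.$$

Thus $X=Z+d^{-1/2}\xi'$, where $Z\sim\mu_0$ and $\mathbb E\|X-Z\|^2=1$.

With probability $1-o(1)$, every center has norm at most $d$, the regular centers carry $\mu_0$-mass $1-o(1)$, and $\mathbb E[\|X^{(2)}\|^2\mid\mu]=bk+o(k)$. These facts follow from chi-square concentration, a union bound, and Markov's inequality.

Put

$$U=(Y^{(1)},0),\qquad M_0=(1+\delta^2b)k.$$

**Lemma 8 (Posterior mean and optimal transport).** *With probability $1-O(\sqrt\eta)-o(1)$ over $\mu$,*

$$\mathbb E\big[\|m(Y)-U\|_A^2\mid\mu\big]\le\sqrt\eta\,k,\qquad M=M_0+O(\sqrt\eta)k,\qquad c^2\le\theta M_0+O(\eta^{1/4})k.$$

*Proof.* By Lemma 6(iii), the empirical measure of the centers has expected minimum MSE at least $(1+b-O(\eta))k$. The same bound holds for estimating $Z$ from $Y$. Indeed, revealing $\xi'$ and whether $Z$ is a center can only reduce the error. Since $\|X-Z\|_{L^2}=1$, the bound also holds for estimating $X$.

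On the other hand, $\mathbb E\|X-U\|^2=(1+b+o(1))k$. Orthogonality gives $\mathbb E\|m(Y)-U\|^2=O(\eta)k$. Markov's inequality and $\|\cdot\|_A\le\|\cdot\|$ prove the first claim. The second follows from (1), because $U$ has distortion $M_0+o(k)$.

Let $\nu$ be the empirical measure of the contents. The content marginal of $\mu$ has expected squared Wasserstein distance $O(1)$ from $\nu$, since the two broad components have total weight $2/d$. Convolution does not increase this distance. By (10) and Lemma 7, with probability $1-o(1)$,

$$W_A^2(\mathcal L(U),\mu)=W_2^2\big(\mathcal L(Y^{(1)}),\mathcal L(X^{(1)})\big)+\delta^2\,\mathbb E[\|X^{(2)}\|^2\mid\mu]\le(e^{-b}+\delta^2b+O(\eta))k.$$

Equation (6), the first claim, and the triangle inequality give the bound on $c$. $\square$

#### B.2.2 Nearby centers cannot be detected

Let $J$ be the index of the center that generated $X$, if there is one. Define

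$$B=\{z:\|z^{(1)}-Y^{(1)}\|^2\le(1-6\eta)k\},\qquad \mathcal J=\{j\ne J:z_j\in B\}.$$

Centers indexed by $\mathcal J$ are *hidden*, and the others are *visible*. Let $\mathcal F$ be generated by $Y$, $J$, $\mathcal J$, the visible centers, and independent auxiliary randomness.

Given $\mathcal F$, the hidden centers are independent draws from $\mathcal N(0,\Sigma)$ conditioned on $B$. Also, $\mathbb E[|\mathcal J|\mid Y]\le N\int_B\varphi_\Sigma$. Consequently, for an $\mathcal F$-measurable function $F\ge0$ and a constant $a$,

$$\int_BF\varphi_\Sigma\le a\ \text{ almost surely}\quad\Longrightarrow\quad\mathbb E\sum_{j\in\mathcal J}F(z_j)\le Na. \tag{11}$$

Let $q(y,t)$ be the posterior mass of the hidden centers under the prior $\mu_0$, given observation $y$ at noise variance $t$.

**Lemma 9 (Uniform masking).** *Uniformly over $\mathcal F$-measurable pairs $(y,t)$ with $t>0$, we have $\mathbb E\,q(y,t)\le e^{-\Omega(k)}$. Also, $\mathbb E|\mathcal J|/N\le e^{-\Omega(k)}$.*

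*Proof.* The second claim follows from (8). For the first, retain only one broad component in the denominator of Bayes' formula. For either $S=\Sigma$ or $S=\rho\Sigma$,

$$q(y,t)\le\sum_{j\in\mathcal J}\frac{d\,\varphi_t(y-z_j)}{N\varphi_{S+tI}(y)}. \tag{12}$$

Split the expectation at $t_0=1/(1+4\eta)$.

*High noise.* On $\{t\ge t_0\}$, take $S=\Sigma$. The function $z\mapsto\varphi_t(y-z)\varphi_\Sigma(z)/\varphi_{\Sigma+tI}(y)$ is a Gaussian density. Its content variance is $(1/t+1/\ell)^{-1}\ge1/(1+5\eta)$. Since $(1-6\eta)(1+5\eta)<1$, (8) bounds its integral over $B$ by $e^{-\Omega(k)}$, uniformly in $y$ and $t$. By (11), this case contributes at most $d\,e^{-\Omega(k)}$.

*Low noise.* On $\{t<t_0\}$, take $S=\rho\Sigma$. Gaussian integration in each coordinate gives

$$\int\Big(\frac{\varphi_t(y-z)}{\varphi_{\rho\Sigma+tI}(y)}\Big)^\rho\varphi_\Sigma(z)\,dz=e^{-(1-\rho)C_\Sigma(\rho/t)}.$$

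The right side does not depend on $y$, and $\rho/t>1+3\eta$. Apply $\min(1,\sum_ja_j)\le\sum_ja_j^\rho$ to (12), followed by (11). This case contributes at most

$$d^\rho\big(Ne^{-C_\Sigma(1+3\eta)}\big)^{1-\rho}=e^{-\Omega(k)}.\qquad\square$$

Let $\mu'$ be obtained from $\mu$ by deleting the hidden components and renormalizing. The *reduced run* of a decoder receives the same $Y$, but its queries are answered using $\mu'$. This run is $\mathcal F$-measurable.

**Lemma 10 (Deleting the hidden centers).** *For sufficiently small $\kappa>0$, the real and reduced runs can be coupled to have the same output with probability $1-o(1)$.*

*Proof.* Suppose all centers have norm at most $d$. Consider a query $(y,t)$ and put $q=q(y,t+1/d)$. The two posterior-s samples have total variation distance at most $q$, and the two source samples have distance at most $|\mathcal J|/N$.

Each score equals a posterior mean of $Z$, minus $y$, divided by $t+1/d$. The posterior mean of $Z$ within each broad component has norm at most $\|y\|$. Therefore the scores differ by at most

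$$\frac{q\,(2d+\|y\|)}{t+1/d}\le2d^2q\,\frac{1+\|y\|}{1+t}.$$

After Gaussian noise is added, the score answers have total variation distance at most $2d^2e^{\kappa d}q$.

Generate the reduced run first. While the two runs agree, generate each real answer by a maximal coupling with the reduced answer. The probability of a first disagreement is at most the sum of the expected total variation bounds at the reduced queries. By Lemma 9, it is at most

$$o(1)+e^{\kappa d}\,(2+2d^2e^{\kappa d})\,e^{-\Omega(k)}.$$

This is $o(1)$ for small $\kappa$, because $k=\Omega(d)$. $\square$

#### B.2.3 Distance to the hidden centers

**Lemma 11 (No accidental approximation).** *There is a constant $K_0$, depending only on $b$ and $\delta$, with the following property. Put $r^2=\theta M_0-K_0\eta k$. With probability $1-o(1)$, every regular hidden center is at $A$-distance at least $r$ from the decoder's output.*

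*Proof.* Fix $x\in\mathbb R^d$, and let $z\sim\mathcal N(0,\Sigma)$ and $\beta=e^b$. If $z$ is regular and $\|z-x\|_A\le r$, then

$$\|z^{(1)}-x^{(1)}\|^2+\delta^2\big(\|x^{(2)}\|^2-2\langle z^{(2)},x^{(2)}\rangle\big)\le r^2-\delta^2(1-\eta)bk.$$

Since $\beta\delta^2\le\ell$,

$$\mathbb E\exp\Big(\beta\delta^2\langle z^{(2)},x^{(2)}\rangle-\tfrac{\beta\delta^2}2\|x^{(2)}\|^2\Big)\le1.$$

Markov's inequality, independence of the two blocks, and (9)–(10) give

$$\begin{aligned}\tfrac2k\log\Big(N\,\mathbb P(z\text{ regular},\ \|z-x\|_A\le r)\Big)&\le\log\ell+b-\log(\beta\ell)-1+\beta\Big(\frac{r^2}k-\delta^2b\Big)+O(\eta)\\&=-\beta K_0\eta+O(\eta).\end{aligned}$$

Choose $K_0$ so that this is at most $-\eta$. The bound is uniform in $x$, so (11) applies to the reduced output. Lemma 10 transfers the conclusion to the real output. $\square$

#### B.2.4 The lower curve

Put $M_1=(1-6\eta)M_0$ and $\theta_1=r^2/M_1=\theta+O(\eta)$. For small $\eta$, we have $0<\theta_1<1$.

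By (8), the generating center lies outside $B$ with probability $1-o(1)$. On that event, every regular visible center satisfies

$$\|z_j-U\|_A^2\ge(1-6\eta)k+\delta^2(1-\eta)bk\ge M_1. \tag{13}$$

Define

$$\psi(x)=\min\Big(r,\ \min_{z_j\text{ regular}}\|x-z_j\|_A\Big).$$

Suppose (13) and the event in Lemma 11 hold. Either $\psi(\widehat X)=r$, or the nearest regular center is visible. In the latter case, $\|\widehat X-U\|_A+\psi(\widehat X)\ge\sqrt{M_1}$. Since $f_{\theta_1}(\theta_1)=0$ and $f_{\theta_1}(p)\le(1-\sqrt p)^2$, both cases give

$$\|\widehat X-U\|_A^2\ge M_1f_{\theta_1}\big(\psi(\widehat X)^2/M_1\big). \tag{14}$$

By Markov's inequality, for a set of sources of probability $1-o(1)$, (14) fails with conditional probability $o(1)$. Fix such a source that also satisfies the conclusions of Section B.2.1. Expectations below are conditional on this source.

The function $\psi$ is 1-Lipschitz for $\|\cdot\|_A$, is bounded by $r$, and vanishes on a set of $\mu_0$-mass $1-o(1)$. An optimal coupling of $\widehat X$ with $\mu$ therefore gives

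$$\|\psi(\widehat X)\|_{L^2}\le\sqrt P+o(\sqrt k). \tag{15}$$

The function $f_{\theta_1}$ is convex, nonincreasing, and bounded by one. Jensen's inequality in (14) yields

$$\mathbb E\|\widehat X-U\|_A^2\ge M_1f_{\theta_1}\Big(\big(\sqrt{P/M_1}+o(1)\big)^2\Big)-o(k). \tag{16}$$

By (1) and Lemma 8,

$$\sqrt{D-M}\ge\big(\mathbb E\|\widehat X-U\|_A^2\big)^{1/2}-\eta^{1/4}\sqrt k. \tag{17}$$

The map $(\theta',u)\mapsto f_{\theta'}(u^2)$ is uniformly continuous for $\theta'$ near $\theta$, and it vanishes for $u\ge1$. Also, $M_1/M=1+O(\sqrt\eta)$. For small $\eta$ and large $d$, (16)–(17) give the last inequality in (5).

Finally, apply Lemma 11 and (13) to the decoder $\widehat X=U$. They give $\psi(U)=r$ with probability $1-o(1)$. Hence (15) and Lemma 8 imply $c\ge r-O(\eta^{1/4})\sqrt k$, outside a further set of sources of probability $o(1)$. Together with Lemma 8, this proves the other two inequalities in (5), after decreasing $\kappa$ if necessary. $\square$

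### B.3 Proof of Theorem 3

#### B.3.1 Block codebooks

Take $n=\lceil b\ell k\rceil$, $L=\lfloor e^{\zeta k}\rfloor$, and $d=L(k+n)$, where $\zeta>0$ is small. Put

$$N_1=\big\lceil e^{C_{\ell I_k}(1+4\eta)}\big\rceil,\qquad N_2=\big\lceil e^{C_{I_n/\ell}(1+2\eta)}\big\rceil,\qquad t_1=\frac1{1+3\eta}.$$

Both $N_1$ and $N_2$ are polynomial in $d$. The exponents in the bounds $e^{-\Omega(k)}$ below do not depend on $\zeta$. Choosing $\zeta$ small therefore makes them smaller than any prescribed inverse power of $d$.

Draw a tag codebook $\mathcal T$ of $N_2$ words from $\mathcal N(0,I_n/\ell)$. Draw content codebooks $\mathcal G_1,\dots,\mathcal G_{N_2}$, each with $N_1$ words from $\mathcal N(0,\ell I_k)$, and let $\mathcal G$ be their union. We identify each codebook with its uniform measure.

Call a pair $(y,j)$ *near* if $\mathcal G_j$ has a regular word within squared distance $(1-7\eta)k$ of $y$. We can fix codebooks with these properties:

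1. The average over $j$ of $\mathrm{KL}(\mathcal G_j*\Gamma_{t_1}\|\Gamma_{\ell+t_1})$ is $e^{-\Omega(k)}$. Nearest-neighbor decoding of $\mathcal T$ has error probability $e^{-\Omega(k)}$ at noise variances up to $t_1$.
2. The average of $\operatorname{mmse}(\mathcal G_j)$ is at least $(1-O(\eta))k$, and $\operatorname{mmse}(\mathcal T)\ge(b-O(\eta))k$.
3. $W_2(\mathcal G*\Gamma_1,\mathcal G)\le(e^{-b/2}+\eta)\sqrt k$.
4. All words have norm at most $k$. A fraction $1-o(1)$ of both $\mathcal G$ and $\mathcal T$ is regular, and the mean squared tag norm is $bk+o(k)$.
5. Let $j,j'$ be independent uniform indices, and let $y\sim\mathcal G_j*\Gamma_{1+1/d}$. Each of $(y,j)$ and $(y,j')$ is near with probability $e^{-\Omega(k)}$.

Properties 1–3 follow from Lemmas 6–7 and Markov's inequality. For property 2, apply Markov's inequality with a large constant to the nonnegative deficits $k-\operatorname{mmse}(\mathcal G_j)$ and $\int\|z\|^2d\mathcal T-\operatorname{mmse}(\mathcal T)$. Property 4 follows from chi-square concentration.

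For property 5, first average over the codebooks. Equation (8) handles the word that generated $y$. All other words are independent of $y$. By (9) with $\beta=1$, their total contribution is at most

$$N_1e^{(1-7\eta)k/2}\,\ell^{-k/2}e^{-(1-\eta)k/2}\le e^{-\eta k/2},$$

because $(2/k)\log N_1\le\log\ell+5\eta$. Markov's inequality applies again. Thus all five properties hold together with positive probability.

#### B.3.2 The source and its score circuit

Let $H$ permute $\{1,\dots,N_2\}^L$. Draw a uniform seed $\omega$ from this set. In block $i$, use the tag indexed by $\omega_i$ and an independent uniform content from $\mathcal G_{H(\omega)_i}$. Add $\Gamma_{1/d}$ noise to the resulting center. This defines $\mu_H$ and its sampling circuit. Let $A$ act by $1$ on contents and by $\delta$ on tags.

For $t+1/d\ge t_1$, let $\widehat s_t$ be the score of

$$\big(\Gamma_{\ell+t+1/d}\otimes(\mathcal T*\Gamma_{t+1/d})\big)^{\otimes L}.$$

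At $t+1/d=t_1$, the divergence of $\mathcal L(Y_t)$ from this law is at most $Le^{-\Omega(k)}$. This follows by conditioning on $\omega$, using joint convexity of KL, and applying property 1 to the uniform vector $H(\omega)$. When two laws evolve under Gaussian convolution, the derivative of their divergence is minus half the expected squared difference of their scores (Verdú, 2010). The integrated score error on this range is therefore at most $2Le^{-\Omega(k)}$.

For $t+1/d<t_1$, decode the seed from the tags by nearest neighbors and evaluate $H$ on it. Return the score conditioned on the decoded seed, which factors over blocks.

The true score is the conditional expectation, given $Y_t$, of the score conditioned on the true seed. By Jensen's inequality, it suffices to bound the error relative to the latter score. This error is zero unless decoding fails, which has probability at most $Le^{-\Omega(k)}$. By Tweedie's identity, its norm is always at most $d$ times the diameter of the set of centers. The squared diameter is at most $8Lk^2\le d^2$.

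The total integrated error is thus at most $d^5e^{-\Omega(k)}$. Both branches require only polynomially many operations. This proves (a).

#### B.3.3 The optimal distortion

Let $U$ retain the content coordinates of $Y$ and set its tags to zero. Revealing $\omega$ and using property 2 shows that estimating the contents of the center costs at least $(1-O(\eta))Lk$.

By property 1, data processing, and Pinsker's inequality, the law of $(\omega,Y)$ is within total variation $(Le^{-\Omega(k)})^{1/2}$ of the law obtained by replacing the observed contents with an independent Gaussian. Under the latter law, estimating the tags costs at least $L\operatorname{mmse}(\mathcal T)$. Their posterior mean has squared error at most $4Lk^2$ everywhere. Under the true law, the cost is consequently at least $(b-O(\eta))Lk$.

The smoothing noise has $L^2$ norm one, and $\mathbb E\|X-U\|^2=(1+b+o(1))Lk$. As in Lemma 8, orthogonality gives

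$$\mathbb E\|m(Y)-U\|_A^2=O(\eta)Lk,\qquad M=(1+\delta^2b+O(\eta))Lk. \tag{18}$$

Since $H$ is a permutation, the content marginal is exactly $\mathcal G^{\otimes L}*\Gamma_{1/d}$. Apply property 3 in each block and use (18). This gives

$$c^2\le(e^{-b}+\delta^2b+O(\sqrt\eta))Lk.$$

Equations (2) and (6) prove (b).

#### B.3.4 The decoder's distortion

Call a seed $\omega'$ *useful* if $(Y_i^{(1)},H(\omega')_i)$ is near for more than $\eta L$ blocks $i$. The pairs $(Y_i^{(1)},H(\omega)_i)$ are independent across blocks. By property 5, the true seed is useful with probability at most

$$2^Le^{-\Omega(k)\eta L}=e^{-\Omega(d)}.$$

The same bound holds if $H(\omega)$ is replaced by an independent uniform vector.

Condition on $Y$, $\omega$, $H(\omega)$, and the decoder's history. The image of a newly queried seed other than $\omega$ is uniform among the unused values. For small $\kappa$, this law is at most twice the uniform law. Each query therefore finds a useful seed with probability $e^{-\Omega(d)}$.

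Let $\widehat\omega$ be the nearest-neighbor decoding of the tags in $\widehat X$, and count its evaluation as one extra query. A union bound shows that $\widehat\omega$ is useful with probability $o(1)$. By Markov's inequality, the conditional probability is also $o(1)$ for a fraction $1-o(1)$ of permutations. Fix one of them.

With probability $1-o(1)$, a sample from $\mu_H$ lies within distance 2 of a center that has the decoded seed and at most $\eta L$ irregular blocks. This follows from properties 1 and 4. If $\mathcal L(\widehat X)$ is within total variation $\kappa\le\eta$ of $\mu_H$, the same event holds for $\widehat X$ with probability at least $1-\eta-o(1)$.

When this event holds and $\widehat\omega$ is not useful, at least $(1-2\eta)L$ blocks of that center are regular and not near. Each contributes at least $(1-7\eta)k+\delta^2(1-\eta)bk$ to its squared $A$-distance from $U$. Hence

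$$\mathbb E\|\widehat X-U\|_A^2\ge(1+\delta^2b-O(\eta))Lk.$$

Equations (1) and (18) give $D\ge(2-O(\sqrt\eta))M$. Choosing $\eta$ small proves (c). $\square$

### B.4 Proofs for the decoders

*Proof of Proposition 4.* We have $X'\sim\mu$ and $\mathbb E\|X'-m(Y)\|_A^2=M$. Thus $\widehat X_w$ has $D=M+(1-w)^2M$, and its coupling with $X'$ gives $P\le w^2M$.

For $p\le\theta^2$, use $w=\sqrt p$. For $p\ge\theta$, use $m(Y)$. Between these values, choose $\widehat X_\theta$ with probability $(\theta-p)/(\theta-\theta^2)$, and otherwise choose $m(Y)$. Distortion is affine under this mixture, and $W_A^2(\cdot,\mu)$ is convex. The result is the middle piece of (4). $\square$

*Proof of Theorem 5.* Center the source and consider an eigendirection with variance $v$. Put $a=\sqrt{v/(v+\tau)}$. The flow multiplies this coordinate by

$$\exp\Big(-\frac12\int_0^\tau\frac{\lambda_w(t)}{v+t}\,dt\Big).$$

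For $w<1$, put $h=w/(1-w)$ and substitute $z=\sqrt{t/(\tau-t)}$. The multiplier becomes $ae^{-I(h)}$, where

$$I(h)=\frac2\pi\int_0^\infty\arctan(hz)\Big(\frac z{a^2+z^2}-\frac z{1+z^2}\Big)dz.$$

Partial fractions give

$$\int_0^\infty\frac{z^2\,dz}{(1+h^2z^2)(a^2+z^2)}=\frac{\pi}{2h(1+ah)}.$$

It follows that $I'(h)=\frac1{1+h}-\frac a{1+ah}$. Since $I(0)=0$, the multiplier is

$$a\,\frac{1+ah}{1+h}=(1-w)a+wa^2.$$

This formula also holds directly for $w=1$.

The posterior mean has multiplier $a^2$. Summing the Gaussian Wasserstein formula over eigendirections gives $c^2=\sum v(1-a)^2$ and $P=w^2c^2$. Equation (1) gives

$$D-M=\sum(v+\tau)(1-w)^2(a-a^2)^2=(1-w)^2c^2,$$

which is (2). $\square$
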